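\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern, dsfont}
\usepackage[round]{natbib}
\usepackage[french, english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{var}
\newcommand \one  {\mathds{1}}
\newcommand \Esp  {\mathbb{E}}
\newcommand \dd   {\mathrm{d}}
\newcommand \eps  {\varepsilon}
\newcommand \Sn   {\hat{S}_{n}}
\newcommand \SnCV {\hat{S}_{n}^{\rm cv}}
\newcommand \SnSt {\hat{S}_{n}^{\rm str}}
\newcommand \SnSh {\hat{S}_{n}^{\rm sh}}
\newcommand \SnTG {\hat{S}_{n}^{\rm two}}

\begin{document}

\begin{center}
  \Large\textsc{Nonsequential integration of bounded monotone
    functions: Short proofs and sharp constants from unit step
    functions}
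\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\selectlanguage{french}

{\bf R\'esum\'e.}
Basak, Bect et Vazquez ont minoré l'erreur maximale dans~$L^p$ des
méthodes de Monte Carlo non séquentielles pour l'intégration des
fonctions monotones bornées. Nous déduisons leur borne de l'inégalité
triangulaire, appliquée le long d'une famille de fonctions échelons.
Les mêmes fonctions donnent des preuves courtes de leurs deux
théorèmes sur la variance, la valeur exacte $1/(4n+2)$ de l'erreur
minimax dans~$L^1$, et la constante asymptotique pour tout~$p$.

{\bf Mots-cl\'es.}
Fonctions monotones, quadrature aléatoire, erreur minimax

\medskip \selectlanguage{english}

{\bf Abstract.}
Basak, Bect and Vazquez bounded from below the maximal $L^p$ error of
nonsequential Monte Carlo methods for integrating bounded monotone
functions. We deduce their bound from the triangle inequality, applied
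along a family of unit step functions. The same functions give short
proofs of their two variance theorems, the exact value $1/(4n+2)$ of
the minimax $L^1$ error, and the asymptotic constant for every~$p$.

\bigskip

\section{Introduction}
\label{sec:intro}

This note is about approximating $S(f) = \int_0^1 f(x)\, \dd x$ from
$n \ge 1$ values of~$f$, when $f$ is only known to lie in the set~$F$
of non-decreasing maps from $[0,1]$ to~$[0,1]$. It is the normalized
form of the problem of averaging a bounded monotone response, such as
a probability of illness, over a continuous random dose.

The deterministic case goes back to \citet{kiefer57}, who found the
optimal worst-case error~$1/(2n+2)$. For randomized methods,
\citet{novak92} showed that the $L^1$ error can be of order~$n^{-3/2}$
if the points are chosen sequentially, and is at least~$1/(8n)$ if
they are not. \citet{bbv22} extended this lower bound to the $L^p$
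error, which we regard as their main theorem. They also computed the
maximal variance of a control variate estimator and of stratified
sampling, and left open whether an unbiased method can do better.

We reprove their three theorems in full, using two elementary facts.
Along an increasing family of unit step functions, a nonsequential
estimate changes at most $n$~times; and every $f \in F$ is an average
of unit step functions. Section~\ref{sec:bound} derives the lower
bound from the first fact, and then sharpens it.
Sections~\ref{sec:cv} and~\ref{sec:strata} derive the variance
theorems from the second. Section~\ref{sec:grid} gives methods that
match the sharpened bounds, and Section~\ref{sec:con} discusses the
consequences. No result from the literature is used in the proofs,
apart from textbook facts of integration theory.

\section{Lower bounds for the maximal $L^p$ error}
\label{sec:bound}

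A nonsequential method consists of random points $X_1, \ldots, X_n$
in~$[0,1]$, whose joint law does not depend on~$f$, and a measurable
real function~$\varphi$. Its output and its maximal $L^p$ error, for
$1 \le p < \infty$, are
\begin{gather*}
  \Sn(f) \;=\; \varphi\bigl( X_1, f(X_1), \ldots, X_n, f(X_n) \bigr),\\
  e_p(\Sn) \;=\; \sup_{f \in F}\,
  \bigl( \Esp\, | S(f) - \Sn(f) |^p \bigr)^{1/p}.
\end{gather*}

\begin{theorem}[\citealp{bbv22}, Theorem~2.1]
  \label{th:lp}
  Every nonsequential method with $n$~points satisfies
  \begin{equation*}
    e_p(\Sn) \;\ge\; \left( \frac12 \right)^{2+1/p} \frac1n .
  \end{equation*}
\end{theorem}

The case $p = 1$ is Novak's bound, and the case $p = 2$ gives the
following.

\begin{corollary}
  If the method is unbiased, then
  $\sup_{f \in F} \Var \Sn(f) \ge 1/(32 n^2)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:lp}]
  Let $f_t = \one_{(1-t,\,1]}$, so that $S(f_t) = t$. As $t$ goes
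  from $0$ to~$1$, each $f_t(X_i)$ changes at most once, so
  \emph{$\Sn(f_t)$ changes at most $n$~times}. Writing $\eps_j$ for
  the error $t - \Sn(f_t)$ at $t = j/(2n)$, at least~$n$ of the $2n$
  increments $\eps_j - \eps_{j-1}$ are therefore equal to~$1/(2n)$.
  By the triangle inequality, each increment has $L^p$ norm at
  most~$2 e_p(\Sn)$. Hence
  \begin{equation*}
    \frac{n}{(2n)^p}
    \;\le\; \sum_{j=1}^{2n} \Esp\, | \eps_j - \eps_{j-1} |^p
    \;\le\; 2n\, \bigl( 2 e_p(\Sn) \bigr)^p,
  \end{equation*}
  which is the claim.
\end{proof}

\begin{remark}
  The mesh $1/(2n)$ and the comparison of neighboring step functions
  come from \citet{bbv22}, and averaging over a family of integrands
  is the method of \citet{bakhvalov59}. The original proof is already
  short. It selects a cell that is empty with probability at
  least~$1/2$, averages the risks of two functions, restricts both
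  risks to the event that the cell is empty, and minimizes over the
  common value of the two estimates by a convexity inequality. Above,
  there is no cell to select, no event and no minimization: the count
  holds for every realization of the points, and the estimates cancel
  in the increments.
\end{remark}

The rest of this section is not needed for Theorem~\ref{th:lp}. It
shows that the same observation yields the right constants.

\begin{theorem}
  \label{th:sharp}
  Every nonsequential method with $n$~points satisfies
  \begin{equation*}
    \text{\rm (a)}\;\;
    e_p(\Sn) \ge \left( \frac{2n}{2n+1} \right)^{1/p} \frac{1}{4n},
    \qquad
    \text{\rm (b)}\;\;
    e_p(\Sn) \ge \frac{(p+1)^{-1/p}}{2n+2}.
  \end{equation*}
\end{theorem}

\begin{proof}
  Fix the points and keep the previous notation.

  (a) If $\eps_j - \eps_{j-1} = 1/(2n)$, then the positive and
  negative parts satisfy $\eps_j^+ + \eps_{j-1}^- \ge 1/(2n)$, and by
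  convexity $(\eps_j^+)^p + (\eps_{j-1}^-)^p \ge 2\, (4n)^{-p}$. Sum
  over $n$ such indices. No positive or negative part occurs twice, so
  $\sum_{j=0}^{2n} |\eps_j|^p \ge 2n\, (4n)^{-p}$. Now take
  expectations.

  (b) Put $R = 1/(2n+2)$. Since $\Sn(f_t)$ takes at most $n+1$ values,
  the set of those~$t$ with $|t - \Sn(f_t)| \le r$ has measure at
  most~$r/R$. Thus
  \begin{equation*}
    \int_0^1 | t - \Sn(f_t) |^p\, \dd t
    \;\ge\; \int_0^R p\, r^{p-1} \Bigl( 1 - \frac rR \Bigr)\, \dd r
    \;=\; \frac{R^p}{p+1},
  \end{equation*}
  and the left-hand side has expectation at most $e_p(\Sn)^p$.
\end{proof}

Part~(a) improves on Theorem~\ref{th:lp} for all $n$ and~$p$. The
constant in~(b) is the classical error of quantizing the uniform law
with $n+1$ levels \citep[see][]{graf00}. For $n = 1$, test families
of both kinds appear in the lower bounds of \citet{benbasat21} on
sending a real number with one bit.

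\section{Independent uniform points}
\label{sec:cv}

Call \emph{unit step function} any $\{0,1\}$-valued element of~$F$,
constants included. Call an estimator \emph{affine} if
$\Sn(f) = A_0 + \sum_{i=1}^n A_i f(X_i)$, where the $A_i$ depend only
on the points. All the estimators below are affine, so the next lemma
applies to them. It is an instance of the standard layer cake
representation \citep[see][Section~1.13]{lieb01}.

\begin{lemma}
  \label{lem:steps}
  For an affine estimator, the supremum defining $e_p(\Sn)$ may be
  restricted to unit step functions.
\end{lemma}

\begin{proof}
  For $f \in F$, each $g_u = \one_{\{f > u\}}$ is a unit step
  function, and $f = \int_0^1 g_u\, \dd u$ at every point. Hence
  $S(f) - \Sn(f) = \int_0^1 ( S(g_u) - \Sn(g_u) )\, \dd u$, and
  Jensen's inequality gives
  \begin{equation*}
    \Esp\, | S(f) - \Sn(f) |^p
    \;\le\; \int_0^1 \Esp\, | S(g_u) - \Sn(g_u) |^p\, \dd u. \qedhere
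  \end{equation*}
\end{proof}

Now let $X_1, \ldots, X_n$ be independent and uniform on~$[0,1]$, and
take the identity as a control variate:
\begin{equation}
  \label{eq:cv}
  \SnCV(f) \;=\; \frac12 + \frac1n \sum_{i=1}^n \bigl( f(X_i) - X_i \bigr).
\end{equation}

\begin{theorem}[\citealp{bbv22}, Theorem~3.1]
  \label{th:cv}
  This estimator is unbiased, and
  \begin{equation*}
    e_2(\SnCV)^2 \;=\; \max_{f \in F}\, \Var \SnCV(f) \;=\; \frac{1}{12n}.
  \end{equation*}
  Every unit step function attains the maximum.
\end{theorem}

\begin{proof}
  There is no bias because $\Esp X_i = 1/2$. If $g$ is a unit step
  function with its jump at~$a$, then $g(X_i) - X_i$ is uniform
  on~$[-a, 1-a]$, so $\Var \SnCV(g) = 1/(12n)$.
  Lemma~\ref{lem:steps} completes the proof.
\end{proof}

The computation for step functions is that of \citet{bbv22}. The lemma
replaces the rest of their proof, namely an approximation by staircase
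functions, an induction removing one step at a time, and a passage to
the limit.

\section{Stratified points}
\label{sec:strata}

Cut $[0,1]$ into consecutive intervals $I_1, \ldots, I_K$ of lengths
$w_k > 0$, and draw $n_k \ge 1$ uniform points $X_{k,i}$ in~$I_k$, all
independently, with $\sum_k n_k = n$. The estimator
\begin{equation*}
  \SnSt(f) \;=\; \sum_{k=1}^K \frac{w_k}{n_k} \sum_{i=1}^{n_k} f(X_{k,i})
\end{equation*}
is unbiased, and its variance is
$\sum_k (w_k^2/n_k) \Var f(X_{k,1})$.

\begin{theorem}[\citealp{bbv22}, Theorem~4.1]
  \label{th:st}
  With $M = \max_k w_k^2/n_k$,
  \begin{equation*}
    e_2(\SnSt)^2 \;=\; \max_{f \in F}\, \Var \SnSt(f) \;=\; \frac M4 .
  \end{equation*}
  A unit step at the midpoint of a stratum with $w_k^2/n_k = M$
  attains the maximum. The least value over all strata and allocations
  is~$1/(4n^2)$, reached by $n$~equal strata with one point each.
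\end{theorem}

\begin{proof}
  A unit step function is almost everywhere constant on every stratum
  except possibly one, say~$I_k$. If it equals~$1$ on a fraction~$q$
  of~$I_k$, the variance is $q(1-q)\, w_k^2/n_k$. The largest such
  value is~$M/4$, obtained for $q = 1/2$ and $w_k^2/n_k = M$, and
  Lemma~\ref{lem:steps} applies. Finally,
  $1 = \sum_k w_k \le \sqrt M \sum_k \sqrt{n_k} \le n \sqrt M$, with
  equality when $w_k = 1/n$ and $n_k = 1$ for all~$k$.
\end{proof}

\section{Randomly shifted grids}
\label{sec:grid}

Two methods show that Theorem~\ref{th:sharp} is tight. For the first,
let $U$ be uniform on~$[0,1]$, and let $\SnSh$ be given by
formula~\eqref{eq:cv} with the points $X_i = (i-1+U)/n$. For the
second, let $h = 1/(2n+1)$, let $B$ be uniform on $\{0,1\}$, and set
\begin{equation*}
  X_i = (2i - B)\, h, \qquad
  \SnTG(f) \;=\; Bh + 2h \sum_{i=1}^n f(X_i).
\end{equation*}
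Both are affine, since $X_1$ determines~$B$ in the second method.

\begin{theorem}
  \label{th:grid}
  The estimator $\SnSh$ is unbiased, and for all $p \ge 1$,
  \begin{equation*}
    e_p(\SnSh) \;=\; \frac{(p+1)^{-1/p}}{2n},
    \qquad
    e_1(\SnTG) \;=\; \frac{1}{4n+2}.
  \end{equation*}
\end{theorem}

Random shifts of a grid are classical \citep{cranley76}. On step
functions, $\SnSh$ amounts to quantization with subtractive dither
\citep{roberts62,schuchman64}, and for $n = 1$ it is the dithering
scheme discussed by \citet[Section~5]{benbasat21}. A coin toss between
two interlaced quantizers is used, for the squared error, in
Proposition~7.2 of \citet{twophase26}.

\begin{proof}
  In the first method $X_i$ is uniform on $[(i-1)/n, i/n]$, so there
  is no bias. By Lemma~\ref{lem:steps}, we may now assume that $f$ is
  a unit step function.

  All but at most one of the $f(X_i)$ are then almost surely constant,
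  and the remaining one has the form $g(U)$ for a unit step
  function~$g$. Also, $\sum_i X_i = U + (n-1)/2$. Thus $n \SnSh(f)$ is
  a constant plus $g(U) - U$, and is uniform on an interval of length
  one. The error, being centered, is uniform on $[-1/(2n), 1/(2n)]$,
  which gives the first formula.

  For the second, let $\ell$ be the number of ones among
  $f(h), f(2h), \ldots, f(2nh)$. These are the last $\ell$ values, so
  $\ell h \le S(f) \le (\ell+1) h$. The estimate is
  $2 \lceil \ell/2 \rceil h$ if $B = 0$, and
  $(2 \lfloor \ell/2 \rfloor + 1) h$ if $B = 1$. These two numbers are
  $\ell h$ and $(\ell+1) h$ in some order, so the mean absolute error
  is~$h/2$.
\end{proof}

\section{Discussion}
\label{sec:con}

Taking infima over all nonsequential methods with $n$~points,
Theorems~\ref{th:sharp} and~\ref{th:grid} give
\begin{equation*}
  \inf e_1(\Sn) \;=\; \frac{1}{4n+2},
  \qquad
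  \frac{(p+1)^{-1/p}}{2n+2} \;\le\; \inf e_p(\Sn)
  \;\le\; \frac{(p+1)^{-1/p}}{2n}.
\end{equation*}
We are not aware of an earlier statement of these results for monotone
integration.

The two-sided estimate remains true within the class of unbiased
methods, whose best maximal variance thus lies between
$1/(12(n+1)^2)$ and $1/(12n^2)$. For $n \ge 2$, the latter value is
smaller than both $1/(12n)$ and~$1/(4n^2)$. In answer to the question
of \citet{bbv22}, neither of their two methods is then optimal among
unbiased ones.

We have not determined the exact minimax error at fixed~$n$ for
$p > 1$, nor its unbiased counterpart. The bounds of
\citet{benbasat21} for the one-bit problem suggest that the first of
these is delicate already for $n = 1$ and $p = 2$.

\end{document}
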